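# One Idle Module Is Not Like Two: Tight Complexity of Routing by Remembered Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermes router chooses which PEFT modules to train using moving averages of their gradient norms, together with a feature score and an anti-collapse bias. An average is refreshed only when its module is selected. We ask what this use of remembered gradients costs. For a single client with exact partial gradients of a smooth objective, we determine the worst-case time to reach an $\varepsilon$-stationary point, with matching bounds in the accuracy, bias step, memory length and feature range. The answer depends on whether one module is idle at each step or several are. Without the bias, one idle module leads to exponential time, and two can prevent convergence although every module is selected infinitely often. With a fixed memory length and a bias weak enough to let gradients affect usage, the best attainable complexities are $\Theta(\varepsilon^{-10/3})$ and $\Theta(\varepsilon^{-4})$, respectively. A memory proportional to the training horizon restores the optimal $\Theta(\varepsilon^{-2})$.

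## 1 Introduction

Sparse fine-tuning saves computation by updating a few modules at each step. A natural choice is the set of modules with the largest gradients, as in the Gauss–Southwell rule (Nutini et al., 2015). However, identifying that set requires the gradients that sparsity was meant to avoid.

Hermes (Anonymous, 2027) uses a *historical gradient-aware score* instead. Each module stores an exponential moving average (EMA) of its gradient norm, which stays frozen while the module is idle. A bias adapted from loss-free balancing (Wang et al., 2024) favors modules that have been selected less often.

The effect of this score on convergence has not been quantified. The analysis of Hermes places routing in an assumed error term. Analyses of loss-free balancing take the scores as external inputs (Han & Zhong, 2025). Coordinate methods that use old gradient information protect it with error bounds or periodic refreshes (Stich et al., 2017; Salehi et al., 2018).

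We therefore ask: *how slow can routing by remembered gradients be, and can the bias prevent the slowdown without overriding the gradient score?* Our contributions are:

- We give matching upper and lower bounds for the three-signal router. To our knowledge, they are the first for selection by stale gradient scores.
- We show that, without the bias, convergence takes exponential time with one idle module and can fail with two.
- We determine the cost of letting gradients affect module usage, and show how long the memory must be to remove it.

## 2 Motivation

Consider one client with $M$ modules, of which $1\le k<M$ are updated at each step. The objective $f(\theta_0,\dots,\theta_{M-1})$ has an $L$-Lipschitz gradient, and $f(\theta^0)-\inf f\le\Delta$. Selected modules receive exact partial gradients of $f$. This idealization removes sampling noise, aggregation and the dependence of the loss on the route, so any slowdown comes from selection.

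Gradient descent reaches $\|\nabla f\|\le\varepsilon$ in $O(N)$ steps, where
$$N=L\Delta/\varepsilon^2 .$$
This order is optimal for first-order methods (Carmon et al., 2020).

**Limitation of existing guarantees.** Theorem 3.1 of Anonymous (2027) has an error floor $\epsilon_{\rm sel}^2$. In the present setting, $\epsilon_{\rm sel}$ is at least the largest gradient norm of an idle module along the run, so that theorem does not give convergence to stationarity. One can instead bound the longest idle period and use a standard essentially cyclic argument. The resulting bound is quadratic in the ratio of the largest gradient to the bias step, which turns out to be far from tight.

**Why remembered scores drift down.** Suppose the gradient score acts alone. A module is released when its score falls below an idle score, and that low value is then frozen. Each switch therefore lowers the score that an active module needs to keep its place. After many switches, a very small gradient can hold the router while an idle module has a large one. The bias works against this drift, and our results quantify the balance between the two.

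## 3 Methodology

### 3.1 Router Model

Let $n_m^t$ count the selections of module $m$ before step $t$. The router chooses
$$S_t=\operatorname{TopK}\big(\{\phi_m^t+s_m^t-b\,n_m^t\}_m,\;k\big),\tag{1}$$
with ties going to smaller indices. For $m\in S_t$, it performs
$$\theta_m^{t+1}=\theta_m^t-\eta\nabla_mf(\theta^t),\qquad s_m^{t+1}=\rho s_m^t+(1-\rho)\|\nabla_mf(\theta^t)\|.\tag{2}$$
Idle parameters and scores do not change. Here $\rho\in[0,1)$, and $\eta=h/L$ with $h\in(0,1]$. The feature scores may depend on time and history, subject to $\max_m\phi_m^t-\min_m\phi_m^t\le R$.

For modules of a common size $d$, Eq. (1) is the selection rule of Hermes. Its bias equals $\gamma_b(t-Mn_m^t/k)$, and its gradient score has weight $1-\gamma$, which we take to be positive. Dropping the common term and rescaling gives
$$b=\frac{\gamma_bM(\sqrt d+\epsilon_g)}{k(1-\gamma)} .$$

### 3.2 Complexity Measure

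Let $T_\varepsilon$ be the first $t$ with $\|\nabla f(\theta^t)\|\le\varepsilon$. Let $\mathcal T$ be its supremum over all objectives, dimensions and feature scores allowed above. Two ratios describe the router:
$$X=\frac{(1-\rho)\varepsilon}{b},\qquad Y=\frac Rb .$$
Throughout, $C_0\ge 1$ is a sufficiently large constant. All constants, including those in $\lesssim$, $\asymp$ and $\Theta$, depend only on $M$ and $h$.

### 3.3 Convergence Guarantees

**Theorem 3.1 (Routing with the bias).** *Let $b>0$ and $s^0=0$, as in Hermes, and let $N\ge C_0/(1-\rho)$. Then*
$$\mathcal T\asymp\begin{cases}N\,\big(1+Y+X^{2/3}\big),&M-k=1,\\[2pt] N\,\big(1+Y^2+X\big),&M-k\ge2.\end{cases}$$

When $b=R=0$, zero initial scores trivially lock in the first selection. We therefore give the unbiased router positive initial scores.

**Theorem 3.2 (Routing without the bias).** *Let $b=R=0$, let every initial score be $\sigma>0$, and let $N\ge C_0(1+\sigma^2/\varepsilon^2)/(1-\rho)$.*

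1. *If $M-k=1$ and $\rho\ge1/2$, then $\mathcal T=(L\Delta/\sigma^2)\exp\big(\Theta((1-\rho)N)\big)$.*
2. *If $M-k\ge2$, there is an objective on which every module is selected infinitely often and $\|\nabla f(\theta^t)\|>\varepsilon$ for all $t$.*

The proofs are in Appendix B. The lower bounds need only two parameters per module.

**Interpretation.** With one idle module, the two steps around a switch inspect the whole gradient, so every switch forces progress. With two idle modules, a large gradient can move between them and vanish from each just before it is inspected. The default $(M,k)=(3,2)$ of Hermes is in the first case, and any larger pool with $k=2$ is in the second. In both cases, the router attains the optimal order $N$ exactly when $b\gtrsim R+(1-\rho)\varepsilon$.

## 4 Choosing the Bias and the Memory

**A strong bias equalizes usage.** If all gradient scores lie in $[0,G]$, then
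$$n_m^t-n_j^t\le 1+(R+G)/b.\tag{3}$$
Indeed, the difference increases only when $m$ is selected and $j$ is idle, which requires $b(n_m^t-n_j^t)\le R+G$. For example, take the Hermes defaults $M=3$, $k=2$, $\gamma_b=0.5$, and parameter-normalized gradients of size at most one. The gradient score alone can then never separate two usage counts by more than two.

**A test of responsiveness.** Let $R=0$, $s^0=0$ and $N$ be an integer. Run the router for $N$ steps on a linear objective in which $k$ modules have gradient norm $2\varepsilon$ and the others have zero gradient. Call $b>0$ *responsive* if, for every such objective, each zero-gradient module receives at most half of its uniform share $kN/M$.

**Corollary 4.1 (Cost of responsiveness).** *For $N\ge C_0/(1-\rho)$,*
$$\inf_{b\ \mathrm{responsive}}\mathcal T\asymp\begin{cases}(1-\rho)^{2/3}N^{5/3},&M-k=1,\\[2pt](1-\rho)N^2,&M-k\ge2.\end{cases}$$
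*The choice $b=\varepsilon/N$ attains these orders and selects each zero-gradient module at most once in the test.*

For fixed $\rho$, $L$ and $\Delta$, the orders are $\varepsilon^{-10/3}$ and $\varepsilon^{-4}$. Thus no bias step makes such a router both responsive and worst-case optimal. Within the stated range, both properties are attainable exactly when the memory length $1/(1-\rho)$ is of order $N$.

## 5 Conclusion

We determined the worst-case cost of choosing modules by remembered gradients. It has two regimes, according to whether one module or several are idle. A strong bias removes the cost by making usage nearly uniform. A weak bias with a memory on the scale of the training horizon removes it while still letting gradients direct the updates.

## A Related Work

**Greedy selection with old information.** The closest optimization results concern convex problems. Stich et al. (2017) maintain certified intervals for unobserved partial derivatives and obtain at least the progress of uniform sampling. Salehi et al. (2018) combine stale progress estimates with random exploration and periodic full refreshes. The router studied here has none of these safeguards.

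**Two blocks and three.** Cyclic exact minimization can fail with three blocks (Powell, 1973), whereas its limit points are stationary with two (Grippo & Sciandrone, 2000). Our distinction between one and two idle modules has the same origin. Here the updates are ordinary gradient steps, and the router itself must generate the harmful schedule. The device of interpolating a prescribed gradient sequence in one dimension follows Cartis et al. (2010).

**Stale assessments and balancing.** The downward drift of estimates that are refreshed only when chosen is known in learning models (Sarin & Vahid, 1999; Denrell & March, 2001). For loss-free balancing, Han & Zhong (2025) prove balance and regret guarantees, and Hou & Yurtsever (2026) take a feedback-control view. Our bounds concern the training objective when the scores are generated by its own gradients.

## B Theoretical Analysis

### B.1 Setup

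Let $g_t$ be the restriction of $\nabla f(\theta^t)$ to $S_t$, and put $B=2\Delta/\eta=2N\varepsilon^2/h$. Write $q_m^t=s_m^t-bn_m^t$ for the logit without its feature score.

For the upper bounds, fix a finite $T$ with $1\le T\le T_\varepsilon$. Divide the steps $0,\dots,T-1$ into consecutive *sweeps*, each ending as soon as every module has been selected within it. There are $J$ complete sweeps and at most one incomplete sweep.

### B.2 Progress per Sweep

**Lemma B.1 (Descent).** *We have*
$$\sum_t\|g_t\|^2\le B,\qquad \sum_t\sum_{m\in S_t}(s_m^t)^2\le B+\frac{\sum_m(s_m^0)^2}{1-\rho}.$$

*Proof.* Smoothness gives $f(\theta^{t+1})\le f(\theta^t)-\frac\eta2\|g_t\|^2$, which proves the first bound. If $s'=\rho s+(1-\rho)a$, convexity of the square gives $s^2\le a^2+(s^2-s'^2)/(1-\rho)$. Sum this over the selections of each module. □

**Lemma B.2 (Number of sweeps).** *We have $J\lesssim\sqrt{NT}$. If $M-k=1$, then $J\lesssim N$, and the selected set changes $O(N)$ times during the first $T$ steps.*

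*Proof.* Let $I\subseteq[0,T)$ be an interval of steps in which every module is selected, and let $t_0$ be its first step. If $m\in S_t$ with $t\in I$, then
$$\|\nabla_mf(\theta^{t_0})\|\le\|g_t\|+L\eta\sum_{t_0\le i<t}\|g_i\|\le\sum_{i\in I}\|g_i\| .$$
Since $\|\nabla f(\theta^{t_0})\|>\varepsilon$, Cauchy–Schwarz gives
$$\sum_{i\in I}\|g_i\|^2\ge\frac{\varepsilon^2}{M|I|}.\tag{4}$$
Summing over complete sweeps, we obtain $J^2\le(\sum|I|)(\sum|I|^{-1})\le TMB/\varepsilon^2$.

If $M-k=1$ and $S_t\ne S_{t+1}$, then Eq. (4) applies to $I=\{t,t+1\}$. Each step belongs to at most two such pairs, so there are at most $4MB/\varepsilon^2$ changes. Every complete sweep contains one. □

**Bridge.** Lemma B.2 limits the number of sweeps before stationarity. The next lemma shows that the bias forces a long run to contain many sweeps.

### B.3 Effect of the Anti-collapse Bias

**Lemma B.3 (Length of a run).** *If $b>0$ and $s^0=0$, then for every $\delta>0$,*
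$$\frac{kT}{M}\le\frac B{\delta^2}+\frac\delta b+1+(J+1)\,\frac{R+M\big((1-\rho)\delta+2b\big)}{b}.\tag{5}$$

*Proof.* Define
$$\lambda_t=\min_{i\le t}\min_mq_m^i,\qquad n_t^*=\max_mn_m^t,\qquad V_t=\lambda_t+bn_t^*.$$
Scores are nonnegative, so $V_t\ge0$. Also $V_0=0$.

**Step 1: Count the increases.** Call $t$ a *record step* if $n^*_{t+1}=n^*_t+1$. There are $n_T^*\ge kT/M$ record steps. At each one, some selected module has $n_m^t=n_t^*$, and hence $s_m^t=q_m^t+bn_t^*\ge V_t$. By Lemma B.1, at most $B/\delta^2$ record steps have $V_t>\delta$.

**Step 2: Bound one decrease.** For $m\in S_t$,
$$q_m^{t+1}\ge\rho q_m^t-(1-\rho)bn_m^t-b\ge\lambda_t-(1-\rho)V_t-b.$$
Therefore $d_t:=\lambda_t-\lambda_{t+1}\le(1-\rho)V_t+b$.

Split each step into a rise from $V_t$ to $V_t'=V_t+b\,\mathbf 1\{t\text{ is a record step}\}$, followed by a fall to $V_{t+1}=V_t'-d_t$. Track the truncated quantity $W=\min(V,\delta+b)$.

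The rise never decreases $W$, and it adds exactly $b$ at a record step with $V_t\le\delta$. For the fall, $V_{t+1}\ge\rho V_t'-b$ implies $W_{t+1}\ge\rho W_t'-b$. Thus $W$ falls by at most
$$\min\{d_t,\ (1-\rho)\delta+2b\}.$$

**Step 3: Bound the decreases in a sweep.** Consider a sweep starting at $t_0$, complete or not, and put $y=\lambda_{t_0}-R$. Some module $j$ is idle at all its steps except possibly the last. Before that last step, every selected module satisfies $q_m^t\ge q_j^{t_0}-R\ge y$.

The steps with $\lambda_{t+1}\ge y$ have total $d_t$ at most $R$. Any other step with $d_t>0$ leaves a selected module with $q_m^{t+1}<y$, and that module cannot be selected again before the last step. There are at most $M-1$ such steps before the last one, and so at most $M$ in total. The falls of $W$ in the sweep therefore sum to at most $R+M((1-\rho)\delta+2b)$.

**Step 4: Compare.** The rises of $W$ sum to at least $b(kT/M-B/\delta^2)$. They exceed the falls by $W_T-W_0\le\delta+b$. This proves Eq. (5). □

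### B.4 Realizing a Routing Schedule

The lower bounds use cyclic schedules. Stage $p=0,1,\dots$ lasts $\ell_p$ steps and has active set
$$A_p=\{p,\dots,p+k-1\}\pmod M.$$
A *plan* consists of stage lengths, feature scores of range at most $R$, and positive numbers $a_{m,n}$. We require the router to follow the schedule when $a_{m,n}$ is supplied as the gradient norm at the $(n+1)$-st selection of $m$.

Put $\xi=h/10$ and $K=40M^2/h^2$. A plan is *admissible* if:

- **(P1)** $|a_{m,n+1}/a_{m,n}-1|\le3\xi$ for all $m,n$.
- **(P2)** $a_{m,n}\ge K\varepsilon/\ell_p$ whenever that selection lies in stage $p$.

Let $Q(T)$ be the sum of $a_{m,n}^2$ over selections before time $T$. Let $P(T)$ count the stages begun before time $T$.

**Lemma B.4 (Realization).** *For an admissible plan and finite $T\ge1$, there is an $L$-smooth $f$ on $(\mathbb R^2)^M$ such that the run from $0$ follows the schedule for $T$ steps, $T_\varepsilon\ge T$, and*
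$$L\big(f(0)-\inf f\big)\lesssim Q(T)+\varepsilon^2P(T).\tag{6}$$
*If $M-k\ge2$, the right side can be replaced by $Q(T)+\varepsilon^2$, and $T=\infty$ is allowed.*

*Proof.* Write $\theta_m=(u_m,v_m)$. The coordinates $u_m$ control the scores, and the coordinates $v_m$ keep the full gradient large.

**Step 1: Prescribe the derivatives in $u_m$.** For the selections of $m$ before $T$, take any numbers $c_n\in[(1-\xi)a_{m,n},\,a_{m,n}]$. By (P1), $|c_{n+1}/c_n-1|\le5\xi=h/2$.

Set $x_0=0$ and $x_{n+1}=x_n+\eta c_n$. Define $\Gamma_m$ by $-\Gamma_m'(x_n)=c_n$, interpolating this derivative linearly between knots and keeping it constant to the left of $0$. After a last knot, let $-\Gamma_m'$ decrease to zero at rate $L/2$ and remain zero. If $m$ is never selected, take $\Gamma_m=0$. If $T=\infty$, (P2) gives $x_n\to\infty$.

The function $\Gamma_m$ is $L/2$-smooth, and gradient steps from $0$ visit its knots in order. Integrating its derivative gives
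$$\Gamma_m(0)-\inf\Gamma_m\le\frac2L\sum_nc_n^2.\tag{7}$$

**Step 2: Hide the gradient when $M-k\ge2$.** Take $c_n=a_{m,n}$. Let $\tau_p$ be the planned value of $\tau=\sum_mu_m$ at the start of stage $p$. By (P2), $\tau_{p+1}-\tau_p\ge w:=\eta K\varepsilon$. On $[\tau_p,\tau_{p+1}]$, define
$$\psi_{p+k}(\tau)=2\varepsilon\cos^2\alpha,\qquad\psi_{p+k+1}(\tau)=2\varepsilon\sin^2\alpha,\qquad\alpha=\frac\pi2\cdot\frac{\tau-\tau_p}{\tau_{p+1}-\tau_p},$$
with indices modulo $M$ and all other $\psi_m$ equal to zero. Extend these functions as constants for $\tau<0$. They are continuously differentiable and, almost everywhere,
$$\sum_m|\psi_m|=2\varepsilon,\qquad\sum_m|\psi_m'|\le\frac{2\pi\varepsilon}w,\qquad\sum_m|\psi_m''|\le\frac{2\pi^2\varepsilon}{w^2}.$$
Set
$$f=\sum_m\Gamma_m(u_m)+H,\qquad H=\sum_mw\sin(v_m/w)\,\psi_m(\tau).$$
Almost everywhere, the Hessian of $H$ has norm at most
$$(2+2\pi\sqrt M+2\pi^2M)\,\varepsilon/w\le30M\varepsilon/w\le L/2.$$
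Hence $f$ is $L$-smooth.

At $v=0$, we have $\partial_{u_m}H=0$ and $\partial_{v_m}H=\psi_m(\tau)$. Modules $p+k$ and $p+k+1$ are both idle in stage $p$. By induction, $v$ stays zero and the router sees exactly the planned norms. Throughout,
$$\|\nabla f\|\ge2\varepsilon\sqrt{\cos^4\alpha+\sin^4\alpha}>\varepsilon.$$
Since $|H|\le2\varepsilon w\lesssim\varepsilon^2/L$, Eq. (7) gives the bound $Q(T)+\varepsilon^2$.

**Step 3: Keep the gradient large for any $k<M$.** Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Replace $H$ by
$$Z(v)=\frac L4\|\Pi v\|^2+\zeta\Big(\sum_mv_m\Big).$$
Here $-\zeta'=2\varepsilon$ up to the argument $4M^2\varepsilon P(T)/L$. Beyond it, $-\zeta'$ decreases to zero at rate $L/(2M)$ and remains zero. The two terms act on orthogonal subspaces, so $Z$ is $L/2$-smooth. Also $Z(0)-\inf Z\lesssim\varepsilon^2P(T)/L$.

Put $z=-\nabla Z$, which initially equals $2\varepsilon\mathbf 1$. Where $\zeta$ is linear, a step on a set $S$ gives
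$$z_m\leftarrow z_m-\frac h2z_m\mathbf 1\{m\in S\}+\frac h{2M}\sum_{j\in S}z_j.$$
This preserves $z\ge0$ and $\sum_mz_m=2M\varepsilon$, so $\|z\|>\varepsilon$. It multiplies $\sum_{m\in S}z_m$ by $1-\frac h2(1-k/M)$, which is at most $\omega:=1-h/(2M)$. At step $i=0,1,\dots$ of a stage, we therefore have
$$\sum_{m\in S}z_m\le2M\varepsilon\,\omega^i.\tag{8}$$
Each stage increases $\sum_mv_m$ by at most $2M\varepsilon\eta/(1-\omega)=4M^2\varepsilon/L$. Thus the scheduled trajectory stays where $\zeta$ is linear. This trajectory of $v$ does not depend on the numbers $c_n$.

**Step 4: Correct the scores.** It remains to choose the $c_n$ in Step 3 so that the router follows the schedule. Fix a stage of length $\ell$ and a module active in it. Index its values $a_i,c_i,z_i$ by the step within the stage. Let $e_i$ be its actual score minus its planned score. Assuming inductively that $e_0=0$, we have
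$$e_{i+1}=\rho e_i+(1-\rho)\Big(\sqrt{c_i^2+z_i^2}-a_i\Big).$$
Choose the least $c_i\in[(1-\xi)a_i,a_i]$ for which $e_{i+1}\ge0$. Such a value exists because $c_i=a_i$ qualifies.

We claim that $e_\ell=0$. Otherwise, let $j<\ell$ be the last index with $e_j=0$. Minimality gives $c_i=(1-\xi)a_i$ for $j\le i<\ell$. By (P2) and Eq. (8),
$$e_\ell\le(1-\rho)\sum_{i=j}^{\ell-1}\rho^{\ell-1-i}\Big(2M\varepsilon\,\omega^i-\frac{\xi K\varepsilon}\ell\Big).$$
The weights $\rho^{\ell-1-i}$ are nondecreasing in $i$, while $\omega^i$ decreases. By Chebyshev's sum inequality, the weighted mean of $\omega^i$ is at most its ordinary mean over $[j,\ell)$. That is at most its mean over $[0,\ell)$, and hence at most $2M/(h\ell)$. Since $\xi K=4M^2/h$, we obtain $e_\ell\le0$, a contradiction.

Consequently, idle modules have their planned scores and active modules have at least their planned scores. The router follows the schedule, and Eq. (6) follows from Eq. (7) and the bound on $Z$. □

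**Bridge.** With two idle modules, the objective needs to decrease only by the planned squared gradients. With one, each stage also costs order $\varepsilon^2/L$. This difference produces the two sets of exponents.

### B.5 Proof of Theorem 3.1

**Step 1: Upper bounds.** Put $\delta=r\varepsilon$ in Eq. (5). Since $\delta/b=rX/(1-\rho)\le NrX$,
$$T\lesssim N(r^{-2}+rX)+(J+1)(1+Y+rX).$$
If $M-k=1$, use $J+1\lesssim N$ and take $r=X^{-1/3}$. Otherwise, $J+1\lesssim\sqrt{NT}$ and Young's inequality give
$$T\lesssim N\big(r^{-2}+(1+Y+rX)^2\big).$$
Take $r=X^{-1/2}$. Both bounds hold for every finite $T\le T_\varepsilon$, so they hold for $T_\varepsilon$.

**Step 2: The term $N$.** Take $f=\sum_m\Gamma_m(u_m)$, where each $\Gamma_m$ is built as in Lemma B.4 with $T$ knots and $c_n=2\varepsilon$. Every schedule has $T_\varepsilon\ge T$, and Eq. (7) permits $T\asymp N$. It remains to prove the $X$ term when $X\ge1$ and the $Y$ term when $Y$ exceeds a constant.

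**Step 3: A common schedule.** Give stages $0,\dots,M-k$ a length $D\ge\ell$, and all later stages length $\ell$. The opening stages end at time $t_*=(M-k+1)D$. Module $m$ is active in $\nu_m\in\{1,\dots,k\}$ consecutive opening stages. Any $M$ consecutive later stages select all modules equally often. Hence
$$\Big|n_m^t-\nu_mD-\frac kM(t-t_*)\Big|\le M\ell\qquad(t\ge t_*).\tag{9}$$

**Step 4: The $X$ term.** Take $\phi=0$ and $D=\lceil C_1\ell/(1-\rho)\rceil$ for a large constant $C_1$. Fix $m$, write $\bar n=\nu_mD$, and let $t_n$ be the scheduled time of its $(n+1)$-st selection. Prescribe its score after $n$ selections as
$$s_n=\begin{cases}b\bar n\,\dfrac{1-\rho^n}{1-\rho^{\bar n}},&n<\bar n,\\[8pt] bn-\dfrac{bk}M(t_n-t_*+1),&n\ge\bar n.\end{cases}$$
Here $s_0=0$, and the norms $a_{m,n}=(s_{n+1}-\rho s_n)/(1-\rho)$ generate these scores.

*The router follows the schedule.* For $n<\bar n$, concavity gives $s_n-bn\ge0$. In an opening stage $p$, the modules of $A_p$ therefore have nonnegative logits. Modules with larger indices have never been selected and have logit zero. Those with smaller indices have completed $\bar n$ selections and have negative logits. Thus $A_p$ is selected. From time $t_*$ on, each logit is the same strictly decreasing function of the module's next scheduled time. The $k$ modules due now have strictly the largest logits.

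*The plan is admissible.* For $n\ge\bar n$, Eq. (9) gives $|s_n-b\bar n|\le2bM\ell$. Every $a_{m,n}$ is therefore within $4bM\ell/(1-\rho)$ of either $b\bar n/(1-\rho^{\bar n})$ or $b\bar n$. This error is at most $(4M/C_1)\,b\bar n$, and $\rho^{\bar n}\le e^{-C_1}$. For large $C_1$, all $a_{m,n}$ lie between $(1-\xi)b\bar n$ and $(1+\xi)b\bar n$. This proves (P1) and gives
$$\varepsilon\ell/X\le a_{m,n}\lesssim\varepsilon\ell/X.$$
Thus (P2) holds whenever $\ell^2\ge KX$.

*Choice of $\ell$.* If $M-k\ge2$, take $\ell=\lceil\sqrt{KX}\rceil$, so that $Q(T)\lesssim T\varepsilon^2/X$. Lemma B.4 gives an objective with gap at most $\Delta$ for some $T\asymp NX$.

If $M-k=1$, take $\ell=\lceil\sqrt K X^{2/3}\rceil$. Then
$$Q(T)+\varepsilon^2P(T)\lesssim\varepsilon^2(1+TX^{-2/3}),$$
which permits $T\asymp NX^{2/3}$.

**Step 5: The $Y$ term.** Fix $C_2>(C_1+3)M$ and suppose $Y\ge C_2$. Put $\ell=\lfloor Y/C_2\rfloor$ and $a=K\varepsilon/\ell$. Give scheduled modules the feature score $R$ and the others zero. Since $R\ge C_2b\ell$, the router follows the schedule provided that
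$$q_j^t-q_m^t\le(C_1+3)bM\ell\tag{10}$$
for every scheduled $m$ and unscheduled $j$. There are two cases.

*Case $(1-\rho)a\le C_1b$.* Take $D=\ell$ and $a_{m,n}=a$. After $n$ selections, a module has $q=a(1-\rho^n)-bn$, which changes by at most $(C_1+1)b$ per selection. Counts differ by at most $M\ell$, so Eq. (10) holds.

*Case $(1-\rho)a>C_1b$.* Take $D=\lceil a/b\rceil+\ell$ and $\bar n_m=\nu_m\lceil a/b\rceil$. Supply the norm $b\bar n_m/(1-\rho^{\bar n_m})$ for the first $\bar n_m$ selections, and $b\bar n_m$ afterwards. By concavity,
$$q_m^t\ge-b\,(n_m^t-\bar n_m)_+,$$
with equality if $n_m^t=0$ or $n_m^t\ge\bar n_m$. Every unscheduled module meets one of these two conditions. The quantities $(n_m^t-\bar n_m)_+$ lie in $[0,k\ell]$ before $t_*$. By Eq. (9), they differ by at most $3M\ell$ afterwards. Hence Eq. (10) holds. Condition (P1) follows from $\rho^{\bar n_m}\le e^{-C_1}$.

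In both cases, $a\le a_{m,n}\lesssim a$ and the plan is admissible. We have $Q(T)\lesssim T\varepsilon^2/Y^2$ and $P(T)\lesssim1+T/Y$. Lemma B.4 permits $T\asymp NY$ when $M-k=1$, and $T\asymp NY^2$ when $M-k\ge2$.

The largest of the three lower bounds is at least one third of their sum, which completes the proof. □

### B.6 Proof of Theorem 3.2

**Step 1: Upper bound for one idle module.** The idle module has the minimum score. This minimum is unchanged when $S_{t+1}=S_t$, and otherwise remains at least $\rho$ times its previous value. By Lemma B.2, all scores before time $T$ are at least $\sigma\rho^{CN}$ for a constant $C$. Lemma B.1 gives
$$T\sigma^2\rho^{2CN}\le B+\frac{M\sigma^2}{1-\rho}\lesssim L\Delta.$$
Now use $\log(1/\rho)\le2(1-\rho)$. Constant factors can be absorbed in the exponent because $(1-\rho)N\ge C_0$.

**Step 2: A plan with decreasing scores.** Define $\kappa\in(0,1)$ by $1-\kappa^M=\xi(1-\rho)$, and put $\delta_p=\sigma\kappa^{(p-M+k)_+}$. Prescribe the score $\delta_p$ for a module whose next selection lies in stage $p$. First selections occur by stage $M-k$, so all initial scores equal $\sigma$.

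At each step, the scheduled modules have the largest scores. They can tie with an unscheduled module only when $p<M-k$, and that module then has a larger index. Thus the router follows the schedule for any stage lengths.

Successive selections of a module are at most $M$ stages apart. Its successive scores satisfy $s_{n+1}/s_n\in[\kappa^M,1]$, so
$$a_{m,n}=\frac{s_{n+1}-\rho s_n}{1-\rho}\in[(1-\xi)s_n,\ s_n].$$
This gives (P1). Taking $\ell_p=\lceil2K\varepsilon/\delta_p\rceil$ gives (P2). Since $1-\kappa\ge\xi(1-\rho)/M$,
$$Q(\infty)\le k\sum_p(2K\varepsilon\delta_p+\delta_p^2)\lesssim\frac{\varepsilon^2+\sigma^2}{1-\rho}\le\frac{L\Delta}{C_0}.\tag{11}$$

**Step 3: Two or more idle modules.** Apply Lemma B.4 with $T=\infty$. By Eq. (11), the gap is at most $\Delta$ when $C_0$ is large. The cyclic schedule selects every module infinitely often.

**Step 4: Lower bound for one idle module.** Let $c>0$ be a small constant and $p_*=\lfloor cN\rfloor$. Lengthen stage $p_*$ by $\lfloor cL\Delta/\delta_{p_*}^2\rfloor$ steps, and let $T$ be the time at which it ends. The plan remains admissible, and
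$$Q(T)+\varepsilon^2P(T)\lesssim(c+1/C_0)\,L\Delta.$$
Lemma B.4 gives an objective with gap at most $\Delta$ and
$$T_\varepsilon\ge\frac{cL\Delta}{\sigma^2}\,\kappa^{-2(p_*-1)}=\frac{L\Delta}{\sigma^2}\exp\big(\Omega((1-\rho)N)\big).\qquad\square$$

### B.7 Proof of Corollary 4.1

In the test, some module is selected at least $kN/M$ times. Responsiveness therefore requires a usage gap of at least $kN/(2M)$. Eq. (3) with $G=2\varepsilon$ then forces $b\lesssim\varepsilon/N$, that is, $X\gtrsim(1-\rho)N$. Theorem 3.1 gives the lower bounds.

Conversely, take $b=\varepsilon/N$, so that $X=(1-\rho)N\ge1$. After $n\le N$ selections, a module with nonzero gradient has logit
$$2\varepsilon(1-\rho^n)-\frac{\varepsilon n}N\ge\frac{\varepsilon n}N\big(2(1-\rho^N)-1\big)\ge0,$$
by concavity and $\rho^N\le1/e$. There are $k$ such modules. A zero-gradient module has logit $-b$ after one selection, so it is not selected again during the test. Hence $b$ is responsive, and Theorem 3.1 gives the upper bounds. □

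## C Limitations

The results concern one router on one client, with equal module sizes, exact partial gradients and an objective that does not depend on the route. They do not establish convergence of the full Hermes system, which also changes the forward pass and aggregates across clients. The lower bounds use constructed nonconvex objectives, and the $Y$ terms also use adversarial feature scores. We ran no experiments and make no claim about how often these slowdowns occur in practice. The dependence on $M$ and $\eta L$ is not optimized, and sharp rates for convex or stochastic problems remain open.
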